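# Representing one graph: optimal embedding dimensions via the growth of balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** One approach to learning from a single graph places it in a low-dimensional space, by a bi-Hölder map whose constants do not depend on the number of vertices. Such a map exists only if balls of radius $r$ have $O(r^\rho)$ vertices for some $\rho$. We study how many dimensions are then needed.

First, every such graph has an injective Lipschitz map into $\mathbb Z^{\lfloor\rho\rfloor+1}$, and this dimension is optimal for every real $\rho\ge1$. This is the sharp Lipschitz form of a conjecture of Levin and of Linial, London and Rabinovich.

Second, for $m>2\rho$ there is a Lipschitz map into $\mathbb Z^m$ that keeps vertices at distance $d$ at least $d^\gamma$ apart, for any $\gamma<(m-2\rho)/(m-2)$. In every even dimension, both the threshold and the exponent are optimal. For integer $\rho$, the least dimension of a coarse embedding is exactly $2\rho+1$.

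Third, a new obstruction in odd dimensions shows that the Menger–Nöbeling count $2\lfloor\rho\rfloor+1$ fails just below every integer $\rho\ge2$.

## 1 Introduction

Assigning coordinates to nodes is a basic step in graph learning, network statistics and circuit layout. It makes tools built for Euclidean space and for lattices available on one irregular graph. Detering, Galimberti, Kratsios, Livieri and Neuman [8] take this route to transductive learning. They map the observed graph into $(\mathbb R^m,\|\cdot\|_\infty)$ by a bi-Hölder map and apply concentration of empirical measures there. Their method needs $m$ to be small and the constants of the map to be independent of the size of the graph.

These demands cannot be met for all graphs. If a graph has an injective $L$-Lipschitz map into $\mathbb Z^m$, its balls of radius $r$ have at most $(2Lr+1)^m$ vertices. A similar count shows that the complete graph on $n$ vertices needs distortion at least $n^{1/2}-1$ in the plane. So the planar embedding of distortion below $2$ asserted in [8, Lemma B.1] does not exist in general. We use no result of [8].

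Polynomial growth is therefore necessary, which leaves a precise question. If balls have $O(r^\rho)$ vertices, which dimensions and which Hölder exponents are possible? To our knowledge, the dimension was previously known only up to a large constant factor.

### 1.1 Contributions

We prove two embedding theorems whose constants do not depend on the size of the graph, together with lower bounds showing where they are optimal. We also develop two tools. The first spreads a metric space through $\mathbb R^m$ over arbitrarily many scales with a bounded total loss of density. The second forces ever smaller pairs of linked cycles in an embedded graph.

### 1.2 Main results

**Informal theorem** (Theorems 3.1–3.3). *Consider the connected graphs whose balls of radius $r$ have $O(r^\rho)$ vertices.*

1. *They all have injective Lipschitz maps into $\mathbb Z^m$ if and only if $m>\rho$.*
2. *If $m>2\rho$ and $0<\gamma<\frac{m-2\rho}{m-2}$, they all have maps $F$ into $\mathbb Z^m$ with*
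$$d(x,y)^\gamma\le\|F(x)-F(y)\|_\infty\le L\,d(x,y).$$
*For even $m$, no exponent above $\frac{m-2\rho}{m-2}$ is possible, and if $m\le2\rho$ there need be no coarse embedding at all.*
3. *For every integer $q\ge2$, some graph with $\rho=q-1/(5q^2)$ has no coarse embedding into $\mathbb R^{2q-1}$.*

We do not determine the exact threshold or the best exponent in odd dimensions, and we leave the endpoint exponent open. For some fractional $\rho$, the coarse embedding dimension thus remains one of two consecutive integers (Corollary 3.2).

**Tools for size-free representations.** For the first statement we add Gaussian perturbations from coarse scales to fine ones. We track the density of the image, smoothed by the noise that has not yet been added. Its expectation is preserved exactly, and the local lemma keeps its increase at the $j$-th scale below $3j^{-2}$ everywhere. The second statement uses a weighted method of conditional probabilities. The third rests on the fact that many disjoint cycles cannot all pass through one small hole.

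### 1.3 Related works and frameworks

**Growth and dimension.** Levin, and Linial, London and Rabinovich [15], conjectured that a graph whose balls of radius $r\ge2$ have at most $r^\rho$ vertices has an injective $1$-Lipschitz map into $(\mathbb Z^{O(\rho)},\|\cdot\|_\infty)$. Krauthgamer and Lee [14] showed that the correct order is $\rho\log\rho$. We allow the Lipschitz constant to depend on the growth bound, so there is no conflict with their lower bound.

Papasoglu [20] proved that such graphs have asymptotic dimension at most $\lfloor\rho\rfloor$, and asked about coarse embeddings. The closest earlier result is that of Bernshteyn and Yu [4]. They constructed coarse embeddings with exponent $1-\varepsilon$ in dimension $O_\varepsilon(\rho)$.

**Layouts of finite graphs.** Feige [9] for the line, and Vempala [22] for grids, found layouts within factors polylogarithmic in the number of vertices. Gromov and Guth [10], following Kolmogorov and Barzdin, used random perturbations for thick embeddings and counted strands crossing a surface for lower bounds. We borrow both ideas. For us, the loss must not grow with the graph at all.

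**Tools from metric embedding theory.** Assouad's theorem [3] and its refinements [1, 19] require a doubling constant, which polynomial growth does not provide. David [7] obtains a sharp dimension for non-injective maps of snowflakes. Applying the local lemma scale by scale goes back to [14, 1, 19].

The count of pairs behind the condition $m>2\rho$ is that of Matoušek [16] and of Hunt and Kaloshin [11]. Our even-dimensional lower bound adapts Matoušek's use of the van Kampen–Flores theorem. The alternating descent in Section 7.2 resembles the proof of Newhouse's gap lemma for Cantor sets.

### 1.4 Organization

Section 2 fixes notation and Section 3 states the results. Section 4 states the technical tools, and Sections 5–7 prove the three theorems. The appendices contain the remaining proofs.

## 2 Preliminaries

We write $\#A$ for cardinality and $|\cdot|$ for the Euclidean norm. Lipschitz constants of maps into $\mathbb R^m$ refer to $\|\cdot\|_\infty$. The letters $C,c$ denote positive constants that may change between occurrences.

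**Graphs.** Graphs $G=(V,E)$ are simple and connected, finite or infinite, and carry the shortest-path metric $d$.

**Metric spaces.** All abstract metric spaces $X$ satisfy $d(x,y)\ge1$ for $x\ne y$. Balls are closed, and $b(r)=\sup_x\#B(x,r)$. For $\rho\ge1$, a space has *growth $(K,\rho)$* if $b(r)\le Kr^\rho$ for all $r\ge1$. It has *growth $\rho$* if this holds for some $K$.

**Cubical simplices.** For nonempty $\sigma\subset\{1,\dots,D\}$, put
$$[\sigma]=\{x\in[0,1]^D:\ \max_ix_i=1,\ x_i=0\text{ for }i\notin\sigma\}.$$
This is a union of $\#\sigma$ unit cubes of dimension $\#\sigma-1$. Up to a piecewise linear homeomorphism, these sets are the faces of the simplex on $D$ vertices. Disjoint faces are at $\|\cdot\|_\infty$-distance $1$.

**Quoted results.**

- *Local lemma* [2]. Suppose finitely many events each have probability at most $p$, and each is mutually independent of all but at most $\Delta$ others. If $ep(\Delta+1)\le1$, then with positive probability none occurs.
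- *Van Kampen–Flores theorem* [17]. Let $D=2q+3$. Every continuous map from the union of the $q$-dimensional faces into $\mathbb R^{2q}$ identifies two points in disjoint faces.
- *Linking theorem* (Sachs and Conway–Gordon [6] for $q=2$; Taniyama [21] in general). Let $q\ge2$ and $D=2q+2$. Under every piecewise linear embedding of the union of the $(q-1)$-dimensional faces into $\mathbb R^{2q-1}$, the boundaries of some two disjoint $q$-dimensional faces have odd linking number.

## 3 Setup and main results

### 3.1 Representation setup

Let $\mathtt L_m(X)$ be the infimum of all $L\ge1$ for which there is an injective $L$-Lipschitz map $X\to\mathbb Z^m$. A *coarse embedding* of a graph is a Lipschitz map $f$ with $\|f(x)-f(y)\|_\infty\ge\omega(d(x,y))$ for some function $\omega$ tending to infinity.

Let $m_{\rm lat}(\rho)$ be the least $m$ such that every graph of growth $\rho$ has $\mathtt L_m<\infty$. Let $m_{\rm coarse}(\rho)$ be the least $m$ such that every graph of growth $\rho$ embeds coarsely into $\mathbb R^m$. Finally, put
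$$\Lambda_{m,p}(X)=\sup_{r\ge1}\frac{b(r)^{1/m}\log^p(e\,b(r))}{r}.$$

### 3.2 A representation result on the lattice

**Theorem 3.1.** *For every $m\ge1$ there is a constant $C_m$ such that every metric space $X$ as in Section 2 satisfies*
$$\tfrac13\Lambda_{m,0}(X)\le\mathtt L_m(X)\le C_m\Lambda_{m,9}(X).$$

*Proof.* See Section 5.

The logarithm involves the size of a ball of radius $r$, not the size of the space. Growth $b(r)=O\big((r/\log^9r)^m\big)$ therefore already gives a bounded Lipschitz constant.

**Corollary 3.1.** *For every real $\rho\ge1$,*
$$m_{\rm lat}(\rho)=\lfloor\rho\rfloor+1.$$
*More generally, if $G$ has growth $(K,\rho)$, $0<\alpha\le1$ and $m>\rho/\alpha$, then $\mathtt L_m(V,d^\alpha)\le C(K,\rho,\alpha,m)$. For $m\ge2$, the exponent $9$ in Theorem 3.1 cannot be replaced by a number below $1$.*

*Proof.* See Appendix A.1.

**Application: one graph as a lattice.** Let $G$ have growth $(K,\rho)$, let $m=\lfloor\rho\rfloor+1$, and let $F:V\to\mathbb Z^m$ be injective and $L$-Lipschitz, with $L=L(K,\rho)$ an integer. For $\rho<2$, the target is the plane. Three consequences are immediate.

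- Every $t$-hop graph convolution becomes a position-dependent lattice convolution with window $[-tL,tL]^m$.
- The map $x\mapsto(\lfloor F(x)/L\rfloor,\,F(x)\bmod L)$ exhibits $G$ as a subgraph of the strong product of $m$ paths and a clique of size $L^m$.
- Sets at lattice distance $r$ are at graph distance at least $r/L$. A random field on $G$ with mixing coefficients $\beta(r)$ thus becomes a field on a subset of $\mathbb Z^m$ with coefficients at most $\beta(r/L)$. This is the setting of limit theorems such as those in [13].

### 3.3 A bi-Hölder representation result

For $m>2\rho$, put
$$\gamma^*(m,\rho)=\frac{m-2\rho}{m-2}.$$

**Theorem 3.2.** *Let $G$ have growth $(K,\rho)$, let $m>2\rho$, and let $0<\gamma<\gamma^*(m,\rho)$. There are $L=L(K,\rho,m,\gamma)$ and $F:V\to\mathbb Z^m$ such that*
$$d(x,y)^\gamma\le\|F(x)-F(y)\|_\infty\le L\,d(x,y)\qquad\text{for all }x,y\in V.$$

*Proof.* See Section 6.

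**Theorem 3.3.** *Let $q\ge1$ be an integer.*

1. *Some graph of growth $q$ has no coarse embedding into $\mathbb R^{2q}$.*
2. *If $1<\rho<q$, some graph of growth $\rho$ has no Lipschitz map $f$ into $\mathbb R^{2q}$ satisfying $\|f(x)-f(y)\|_\infty\ge c\,d(x,y)^\gamma$ with $c>0$ and $\gamma>\gamma^*(2q,\rho)$.*
3. *If $q\ge2$, some graph of growth $q-1/(5q^2)$ has no coarse embedding into $\mathbb R^{2q-1}$.*

*Proof.* See Section 7.

**Corollary 3.2.** *For every $\rho\ge1$,*
$$2\lfloor\rho\rfloor+1\le m_{\rm coarse}(\rho)\le\lfloor2\rho\rfloor+1.$$
*The upper bound is attained whenever $q-1/(5q^2)\le\rho<q+1/2$ for some integer $q$.*

*Proof.* See Appendix A.2.

**Remark 3.1.** For $q=2$, the graph in part 3 has growth $1.95$. It has asymptotic dimension one by [20], and an injective Lipschitz map into $\mathbb Z^2$ by Corollary 3.1. Yet a coarse embedding of it needs four dimensions.

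**Application: a size-free reduction for transductive learning.** We use the risks of [8]. Let $G$ be finite, let $\mu$ be a probability measure on $V$, and let $\mu^N$ be an empirical measure. The hypotheses $\varphi:V\to\mathbb R$ and the target $\varphi^\star$ are $\mathtt B$-Lipschitz. The loss $\ell\ge0$ is $\mathtt B_\ell$-Lipschitz for the maximum norm. Let $\mathcal R(\varphi)$ and $\mathcal R^N(\varphi)$ be the integrals of $\ell(\varphi,\varphi^\star)^{1/2}$ against $\mu$ and $\mu^N$.

**Corollary 3.3.** *If $G$ has growth $(K,\rho)$ and $m>4\rho-2$, there is a $C(K,\rho,m)$-Lipschitz map $F:V\to\mathbb Z^m$ such that*
$$\sup_\varphi|\mathcal R(\varphi)-\mathcal R^N(\varphi)|\le(\mathtt B_\ell\mathtt B)^{1/2}\,\mathcal W_1(F_\#\mu,F_\#\mu^N),$$
*where $\mathcal W_1$ is the $1$-Wasserstein distance for $\|\cdot\|_\infty$.*

*Proof.* See Appendix A.2.

This supplies the reduction to Euclidean space sought in [8], for graphs of polynomial growth. We claim no new learning rate from it.

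## 4 Main technical tools

### 4.1 Main technical tool for Theorem 3.1

Call $X$ *normalized* if $b(r)^{1/m}\log^9(e\,b(r))\le r$ for all $r\ge1$. This property passes to subsets and implies
$$b(r)\le r^m\qquad\text{and}\qquad b(r)\le C\big(r/\log^9(er)\big)^m.\tag{4.1}$$
For the second bound, either $b(r)\le r^{m/2}$ or $\log(e\,b(r))\ge\frac12\log(er)$.

For $f:X\to\mathbb R^m$, define
$$H_s(z)=(2\pi s^2)^{-m/2}e^{-|z|^2/2s^2},\qquad \mathcal D_s(f)=\sup_{z\in\mathbb R^m}\sum_{x\in X}H_s(z-f(x)).$$
Put $s_j=2^jj^{-3}$.

**Proposition 4.1.** *There are $j_0\ge10$ and $C$, depending only on $m$, with the following property. Let $X$ be finite and normalized, let $j>j_0$, and suppose $\mathcal D_{s_j}(f)\le2$. Then some $f':X\to\mathbb R^m$ satisfies*
$$\operatorname{Lip}(f'-f)\le Cj^{-4/3}\qquad\text{and}\qquad\mathcal D_{s_{j-1}}(f')\le\mathcal D_{s_j}(f)+3j^{-2}.$$

*Proof.* See Appendix C.1.

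### 4.2 Main technical tool for Theorem 3.2

Decompositions of the following kind are known [14, 4]. We give a short proof using the exponential shifts of [18].

**Proposition 4.2.** *Given $K,\rho$ and $\varepsilon>0$, there are $M$ and $r_*$ with the following property. For $r\ge r_*$, every finite space of growth $(K,\rho)$ has a partition into sets of diameter at most $r^{1+\varepsilon}$ such that each set of diameter at most $4r$ meets at most $M$ parts.*

*Proof.* See Appendix C.2.

### 4.3 Main technical tool for Theorem 3.3

Fix $q\ge2$ and put $k=q-1$. An *$a$-complex* is a finite union of $k$-dimensional faces of the grid $a\mathbb Z^D$, for some $D$. These faces are its *tiles*. It is *tame* if, for $0\le i\le k$, each $i$-dimensional face lies in at most $3^{2q+2+q(k-i)}$ tiles. Cycles have coefficients modulo $2$.

Let $Y$ be an $a$-complex, $h$ an even divisor of $a$, and $S\ge1$ an integer. Let $Y^\circ$ be the set of points of $Y$ having some coordinate in $h(\mathbb Z+\frac12)$. The *sleeve* of $Y$ with parameters $(h,S)$ is
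$$Y'=\big(Y\times\{0,h,\dots,Sh\}\big)\cup\big(Y^\circ\times[0,Sh]\big).$$
We identify $Y$ with $Y\times\{0\}$. When $k=1$, the sleeve consists of parallel copies of a graph joined by rungs that avoid its branch points.

**Proposition 4.3.** *There is $C_1=C_1(q)$ such that the following hold for tame $Y$.*

- *(a) The sleeve $Y'$ is a tame $h/2$-complex.*
- *(b) For every $k$-cycle $Z$ of $Y$ and $0\le l\le S$, the cycle $Z\times\{0\}+Z\times\{lh\}$ is a sum of connected $k$-cycles of $Y'$, each with at most $C_1$ tiles.*
- *(c) An axis-parallel cube of side less than $a$ meets at most $C_1$ tiles of $Y$.*

*Proof.* See Appendix C.3.

## 5 Proof of Theorem 3.1

An injective $L$-Lipschitz map with $L\ge1$ gives $b(r)\le(3Lr)^m$ for $r\ge1$. This is the lower bound.

For the upper bound, suppose $\Lambda=\Lambda_{m,9}(X)$ is finite. Then $\Lambda\ge1$, and $(X,\Lambda d)$ is normalized, since its balls of radius below $\Lambda$ are singletons. It therefore suffices to bound $\mathtt L_m(X)$ by a constant for normalized $X$.

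First let $X$ be finite. Put $f_J=0$, with $J>j_0$ so large that $\mathcal D_{s_J}(f_J)\le1$. Apply Proposition 4.1 for $j=J,J-1,\dots,j_0+1$. Its hypothesis holds at every step because $\sum_{j>10}3j^{-2}<1$. The resulting map $f$ satisfies
$$\operatorname{Lip}(f)\le C\sum_jj^{-4/3}\le C\qquad\text{and}\qquad\mathcal D_{s_{j_0}}(f)\le2.$$
Since $s_{j_0}$ depends only on $m$, each unit cube receives at most $C(m)$ points. Lemma B.1 then gives an injective $C_m$-Lipschitz map into $\mathbb Z^m$.

If $X$ is infinite, its balls are still finite. Exhaust it by finite sets containing a point $o$, and translate each map so that $o$ goes to $0$. Every point then has finitely many possible images. A diagonal subsequence is eventually constant at each point, and its limit is injective and $C_m$-Lipschitz. ∎

## 6 Proof of Theorem 3.2

We may assume that $G$ is finite. Indeed, finite connected induced subgraphs have growth $(K,\rho)$, and along an exhaustion each distance eventually equals its value in $G$. The diagonal argument of Section 5 then applies. Constants in this section depend only on $K,\rho,m,\gamma$.

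**The random map.** Fix $\gamma<\gamma'<\gamma^*(m,\rho)$, so that $2\rho-2\gamma'-m(1-\gamma')<0$. Choose $\varepsilon>0$ with
$$\gamma(1+\varepsilon)^3\le\gamma'\qquad\text{and}\qquad2\rho(1+\varepsilon)^4-2\gamma'-m(1-\gamma')\le-\varepsilon.\tag{6.1}$$
Take $M$ and $r_*$ from Proposition 4.2. Put $r_j=r_0^{(1+\varepsilon)^j}$, where $r_0\ge r_*$ is large. In particular, we require $r_{j+1}\ge10r_j$.

Let $\mathcal U_j$ be the partition at scale $r_j$. Its parts have diameter at most $r_{j+1}$. For $U\in\mathcal U_j$, put $\phi_U=(1-d(\cdot,U)/r_j)_+$. At each vertex, at most $M$ functions of each level $j$ are nonzero. Choose $J$ with $r_J\ge\operatorname{diam}G$, and set
$$f(x)=\sum_{j=1}^J2^{-j}r_j\sum_{U\in\mathcal U_j}\phi_U(x)\,\xi_U.$$
Here the $\xi_U$, one for each part of each level, are independent and uniform in $[0,1]^m$. Every realization of $f$ is $L_0$-Lipschitz, where $L_0=2M$.

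**Tests and blocks.** For $1\le j\le J$, put $u_j=r_j^{\gamma'}$. Let $\mathcal N_j$ be a maximal set of vertices with pairwise distances greater than $u_j$. A *test of level $j$* is an ordered pair $x,y\in\mathcal N_j$ with
$$2r_{j+1}\le d(x,y)\le r_{j+3}.$$
It *fails* if $\|f(x)-f(y)\|_\infty\le3L_0u_j$.

If $x\in U\in\mathcal U_j$, then $\phi_U(x)=1$ and $\phi_U(y)=0$. So, whatever the values of the other variables, the probability of failure over $\xi_U$ is at most
$$(6L_0\,2^ju_j/r_j)^m.\tag{6.2}$$

Group the tests of level $j$ into *blocks*, according to the part of $\mathcal U_{j+3}$ containing $x$. All endpoints of tests in one block lie in a ball of radius $2r_{j+4}$. The balls of radius $u_j/2$ around these endpoints are disjoint. By connectedness, each has at least $u_j/2$ vertices. Hence a block contains at most
$$\big(2K(3r_{j+4})^\rho/u_j\big)^2\tag{6.3}$$
tests.

**Fixing the variables.** We fix the $\xi_U$ one at a time, in order of decreasing level. A test $(x,y)$ *uses* $\xi_U$ if $\phi_U(x)+\phi_U(y)>0$. For a test $\tau$ of level $j$, let $\nu(\tau)\le2Mj$ count the unfixed variables of level at most $j$ that it uses. Put $w_j=2^{j+1}M$, and give each block $\mathcal B$ of level $j$ the potential
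$$\Phi(\mathcal B)=\sum_{\tau\in\mathcal B}w_j^{\nu(\tau)}\,\mathbb P(\tau\text{ fails}\mid\text{variables fixed so far}).$$

When we reach level $j$, the bounds (6.1)–(6.3) give
$$\Phi(\mathcal B)\le e^{Cj^2}r_j^{-\varepsilon}$$
for every block of that level, regardless of the earlier choices. Here $C$ does not depend on $r_0$. For large $r_0$, the right side is below $1$ for all $j\ge1$.

We claim that these potentials need never increase afterwards. Consider the next variable $\xi_U$, of level $i$, and a level $j\ge i$. The first endpoints of the tests of level $j$ that use $\xi_U$ lie in a set of diameter at most
$$2r_{j+3}+2r_i+r_{i+1}\le4r_{j+3}.$$
These tests therefore belong to at most $M$ blocks.

In one such block, let $A$ and $A'$ be their total contribution before and after sampling $\xi_U$. Each of them loses a factor $w_j$ from its weight, so $\mathbb EA'=A/w_j$. Markov's inequality gives $\mathbb P(A'>A)\le1/w_j$. Since $\sum_jM/w_j\le1/2$, some value of $\xi_U$ increases no potential of level at least $i$. This proves the claim.

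At the end, each potential is the number of failed tests in its block, and it is below $1$. So no test fails.

**Conclusion.** Suppose $3r_{j+1}\le d(x,y)<3r_{j+2}$ for some $j\ge1$. Points of $\mathcal N_j$ within $u_j$ of $x$ and $y$ form a test. Therefore
$$\|f(x)-f(y)\|_\infty\ge L_0u_j\ge r_{j+3}^\gamma\ge d(x,y)^\gamma.$$
This covers all pairs with $d(x,y)\ge3r_2$. In particular, each half-open unit cube receives at most $K(3r_2)^\rho$ vertices.

Lemma B.1 gives an injective Lipschitz map $F:V\to\mathbb Z^m$ at bounded distance from a positive multiple of $f$. It satisfies $\|F(x)-F(y)\|_\infty\ge c\,d(x,y)^\gamma$, by the last display for large distances and by injectivity for bounded ones. Multiplying $F$ by $\lceil1/c\rceil$ completes the proof. ∎

## 7 Proof of Theorem 3.3

In each case we construct finite graphs with a common growth bound, and then join them by Lemma B.2. Constants depend only on $q$ and $\rho$ unless indicated.

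### 7.1 Even dimensions

Let $\Sigma$ be the union of the $q$-dimensional faces $[\sigma]$ for $D=2q+3$. For integers $n,h\ge1$, take the edges of the grid $h\mathbb Z^D$ that lie in $nh\Sigma$, and subdivide each into $h$ unit edges. Graph distance dominates $\|\cdot\|_\infty$, so
$$b(r)\le Cr\quad(1\le r\le h),\qquad b(r)\le Ch\min\{n,r/h\}^q\quad(r\ge h).\tag{7.1}$$

Let $f$ be an $L$-Lipschitz map from this graph into $\mathbb R^{2q}$. Interpolate its values at the grid points multilinearly over $nh\Sigma$. The interpolant varies by at most $qLh$ on each grid cube. The van Kampen–Flores theorem therefore gives vertices $x,y$ with
$$d(x,y)\ge nh\qquad\text{and}\qquad\|f(x)-f(y)\|_\infty\le2qLh.\tag{7.2}$$

Taking $h=1$ and $n\to\infty$ proves part 1. For part 2, take $h=\lceil n^{(q-\rho)/(\rho-1)}\rceil$. Then $ht^q\le(ht)^\rho$ for $1\le t\le n$, so (7.1) gives growth $(C,\rho)$. By (7.2), any attainable exponent satisfies
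$$\gamma\le\lim_{n\to\infty}\frac{\log h}{\log(nh)}=\frac{q-\rho}{q-1}=\gamma^*(2q,\rho).$$

### 7.2 Odd dimensions

Put
$$k=q-1,\qquad\eta=\frac1{5q^2},\qquad\lambda=2q+1,\qquad h_j=2^{\lambda^j},\qquad S_j=j\,h_{j-1}^q.$$

**The graphs.** Fix $n\ge2$ and consider the $q$-dimensional faces $[\sigma]$ for $D=2q+2$. Give $\sigma$ the *top level* $n$ if $1\in\sigma$, and $n-1$ otherwise. Two disjoint such faces are complementary, so their top levels have opposite parity.

If $j$ is the top level of $\sigma$, let $Y_j^\sigma$ be the union of the $k$-dimensional faces of $h_j\mathbb Z^D$ inside $h_n[\sigma]$. Regard it as an $h_j/2$-complex. It is tame because $D=2q+2$.

For as long as $j\ge2$, let $Y_{j-2}^\sigma$ be the sleeve of $Y_j^\sigma$ with parameters $(h_{j-2},S_j)$. Every sleeve uses a new coordinate of its own. Call the last stage, of level $0$ or $1$, the *tower* over $\sigma$. It contains every earlier stage and projects onto it.

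The union of all towers is a complex of unit cubes. Let $G_n$ be its graph of vertices and unit edges. It is connected, and towers over disjoint faces are at distance at least $h_n$.

**Growth.** The part of $Y_{j-2}^\sigma$ lying over one tile of $Y_j^\sigma$ consists of at most $CS_j(h_j/h_{j-2})^k$ tiles. By iteration, at most $Ch_i^k\theta_i$ vertices of the tower lie over a tile of $Y_i^\sigma$, where
$$\theta_i=\prod_{\substack{2\le l\le i\\ l\equiv i\ (\mathrm{mod}\ 2)}}CS_l\ \le\ h_i^{\,q\lambda/(\lambda^2-1)+o(1)}\qquad(i\to\infty).$$

A ball of radius $r\ge1$ lies in an axis-parallel cube of side $2r$. Fix $\sigma$. If $4r<h_i$ at the last level $i\in\{0,1\}$, then Proposition 4.3(c) shows that this cube contains at most $C$ vertices of the tower.

Otherwise, let $i$ be the largest level of the tower with $h_i\le4r$. We claim that the projection of the cube meets at most
$$C(r/h_i)^k\min\{S_{i+2},\,r/h_i\}\tag{7.3}$$
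tiles of $Y_i^\sigma$.

- If $i$ is not the top level, then $2r<h_{i+2}/2$. By Proposition 4.3(c), at most $C_1$ tiles of $Y_{i+2}^\sigma$ are involved. Counting in the prism over each of them gives (7.3).
- If $i$ is the top level, the count is at most $C\min\{h_n/h_i,r/h_i\}^q$. This gives (7.3), because $h_n/h_i\le S_{i+2}$.

The number of vertices of the tower in the ball is thus at most
$$Cr^k\theta_i\min\{S_{i+2},r/h_i\}\le Cr^{q-\eta}\cdot\theta_iS_{i+2}^{\eta}h_i^{\eta-1}.$$
The last factor is at most $h_i^{\kappa+o(1)}$, where
$$\kappa=\frac{q\lambda}{\lambda^2-1}+(q\lambda+1)\eta-1=\frac{2q+1}{4q+4}+\frac{2q^2+q+1}{5q^2}-1.$$
For $q=2$ we have $\kappa=-1/30$. For $q\ge3$, both fractions are below $1/2$. So $\kappa<0$, and the last factor is bounded uniformly in $i$. Since there are boundedly many towers, $G_n$ has growth $(C,q-\eta)$ uniformly in $n$.

**A first linked pair.** Suppose $f$ is a coarse embedding of the joined graph into $\mathbb R^{2k+1}$. Write $C_f$ for constants that may also depend on $f$, but not on $n$ or on a level. The preimage of a unit ball has bounded diameter, so it contains at most $C_f$ vertices.

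Subdivide the unit cubes of the $n$-th complex barycentrically. Send the barycentre of each face to a generic point within distance $1$ of the image of one of its vertices, and extend affinely. A generic map of a $k$-dimensional complex into $\mathbb R^{2k+1}$ is an embedding. Each unit cube is mapped within distance $C_f$ of the $f$-images of its vertices. Disjoint $k$-cycles now have a linking number modulo $2$, which is symmetric and bilinear.

Call a connected $k$-cycle of $Y_j^\sigma$ with at most $C_1$ tiles a *cycle of level $j$*. Enlarging $C_1$ if necessary, we include the boundaries of the grid $q$-cubes at the top level. The boundary of $h_n[\sigma]$ is a sum of these.

By the linking theorem and bilinearity, there are linked cycles of levels $n$ and $n-1$, lying in towers over disjoint faces.

**Descent.** Suppose $Z$ and $Z'$ are linked cycles in these two towers, of levels $j>j'$, with $j\ge2$. The image of $Z'$ has diameter at most $C_fh_{j'}$. It consists of at most $Ch_{j'}^k$ simplices, each of diameter at most $C_f$. The cone over it from one of its points is therefore covered by $C_fh_{j'}^q$ unit balls.

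Every cycle linked with $Z'$ has an image that meets this cone. Such a cycle thus contains one of at most $C_fh_{j-1}^q$ vertices. The next sleeve contains
$$S_j+1>j\,h_{j-1}^q$$
pairwise disjoint copies of $Z$. If $j$ exceeds a constant $j_f\ge2$, one of these copies is not linked with $Z'$.

By Proposition 4.3(b), this copy differs from $Z$ by a sum of cycles of level $j-2$. One of those cycles must be linked with $Z'$, and we replace $Z$ by it.

The two levels still have opposite parity, so they are distinct. We can therefore repeat this step, always on the cycle of higher level, until both levels are at most $j_f$. One final cycle meets the cone over the other. Hence they contain vertices $x,y$ with
$$\|f(x)-f(y)\|_\infty\le C_fh_{j_f}\qquad\text{and}\qquad d(x,y)\ge h_n.$$
Letting $n\to\infty$ contradicts the definition of a coarse embedding. ∎

# Appendix

## A Proofs of secondary results

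### A.1 Proof of Corollary 3.1

The space $(V,d^\alpha)$ has growth $(K,\rho/\alpha)$. So $\Lambda_{m,9}\le C(K,\rho,\alpha,m)$ when $m>\rho/\alpha$, and Theorem 3.1 gives the upper bounds.

For the lower bound, it suffices by Lemma B.2 to find, for each integer $m\ge1$, finite graphs of growth $(C,m)$ with $\mathtt L_m\to\infty$. For $m=1$, Chung and Seymour [5] give finite connected graphs with $b(r)\le Cr$ and unbounded bandwidth. The bandwidth is exactly $\mathtt L_1$.

For $m\ge2$ we use expanders, as in [14]. Take a family of $3$-regular expanders on $n\to\infty$ vertices, and subdivide each edge into
$$l=\big\lceil(n/\log^mn)^{1/(m-1)}\big\rceil$$
edges. Then $b(r)\le C\min\{r2^{r/l},nl\}$. This is at most $Cr^m$ in each of three ranges:

- For $1\le r\le l$, it is at most $Cr$.
- For $l\le r\le\frac12l\log_2n$, it is at most $Cr\sqrt n\le Crl^{m-1}\le Cr^m$.
- For larger $r$, it is at most $Cnl\le C(l\log n)^m\le Cr^m$.

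Let $F$ be injective and $L$-Lipschitz. The spectral gap shows that the mean of $|F(u)-F(v)|^2$ over pairs of original vertices is at most $C(Ll)^2$. So some ball of radius $CLl$ contains the images of half the original vertices, together with their incident subdivided edges. Injectivity gives $cnl\le(CLl)^m$, that is, $L\ge c\log n$.

These graphs have $\Lambda_{m,p}\le C\log^pn$ for $p\ge0$, which also proves the last assertion. ∎

### A.2 Proofs of Corollaries 3.2 and 3.3

In Corollary 3.2, the upper bound is Theorem 3.2. The lower bound is part 1 of Theorem 3.3 with $q=\lfloor\rho\rfloor$. The two agree for $q\le\rho<q+1/2$. For $q\ge2$ and $q-1/(5q^2)\le\rho<q$, part 3 gives $m_{\rm coarse}(\rho)\ge2q=\lfloor2\rho\rfloor+1$.

In Corollary 3.3, the hypothesis gives $m>2\rho$ and $\gamma^*(m,\rho)>1/2$. Take $F$ from Theorem 3.2 with $\gamma=1/2$. Between two vertices $x,y$, the function $\ell(\varphi,\varphi^\star)^{1/2}$ changes by at most
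$$(\mathtt B_\ell\mathtt B\,d(x,y))^{1/2}\le(\mathtt B_\ell\mathtt B)^{1/2}\|F(x)-F(y)\|_\infty.$$
Integrate this bound against an optimal coupling, pulled back by the injective map $F$. ∎

## B Supporting auxiliary results

**Lemma B.1.** *Let $f:X\to\mathbb R^m$ be $L$-Lipschitz, and let $Q\ge1$ be an integer. Suppose each cube $z+[0,1)^m$, $z\in\mathbb Z^m$, receives at most $Q^m$ points. Then there is an injective $Q(L+2)$-Lipschitz map $F:X\to\mathbb Z^m$ with $\|F(x)-Qf(x)\|_\infty\le Q$ for all $x$.*

*Proof.* Give the points in each cube distinct labels $a(x)\in\{0,\dots,Q-1\}^m$, and set $F=Q\lfloor f\rfloor+a$. The Lipschitz bound follows because distinct points are at distance at least $1$. ∎

**Lemma B.2.** *Any sequence of finite graphs $G_n$ of growth $(K,\rho)$ embeds isometrically in one graph of growth $\rho$.*

*Proof.* Attach one vertex of $G_n$ at position $p_n$ of an infinite ray, where $p_{n+1}-p_n\ge\#G_n+\#G_{n+1}$. A ball of radius $r$ meets the ray in an interval of length at most $2r$. If it meets only one $G_n$, it contains at most $K(2r)^\rho$ of its vertices. If it meets several, that interval contains their attachment points, so their total size is at most $2r$. ∎

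**Lemma B.3.** *Let $X$ be finite with $b(r)\le r^m$ for $r\ge1$, and let $j\ge1$. There are unit vectors $\phi(x)\in\ell^2(X)$, supported in $B(x,2^j)$, with*
$$\|\phi(x)-\phi(y)\|_2\le12mj2^{-j}d(x,y).$$

*Proof.* Put $t=2^j/(mj)$ and $\psi(x)_v=(e^{-d(x,v)/t}-e^{-mj})_+$. Then $\|\psi(x)\|_2\ge1/2$. Set $\phi(x)=\psi(x)/\|\psi(x)\|_2$.

We may assume $\delta=d(x,y)\le t$, since otherwise the bound is trivial. The vector $\psi(x)-\psi(y)$ is supported in $B(x,2^{j+1})$, and
$$|\psi(x)_v-\psi(y)_v|\le(2\delta/t)\big(\psi(x)_v+e^{-mj}\big).$$
Since $e^{-mj}b(2^{j+1})^{1/2}\le1$, we get $\|\psi(x)-\psi(y)\|_2\le(6\delta/t)\|\psi(x)\|_2$. Hence
$$\|\phi(x)-\phi(y)\|_2\le\frac{2\|\psi(x)-\psi(y)\|_2}{\|\psi(x)\|_2}\le\frac{12\delta}t.\qquad∎$$

## C Proofs of main technical tools

### C.1 Proof of Proposition 4.1

Constants depend only on $m$, and $j$ is large. Put
$$s=s_j,\qquad s'=s_{j-1}\in(s/2,s),\qquad a=(s^2-s'^2)^{1/2},\qquad\theta=\mathcal D_s(f)\le2,\qquad T=j^{2/3}.$$
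Since $H_s\ge cs^{-m}$ on the ball of radius $s$, a covering argument gives
$$\#\{x:|f(x)-z|\le ns\}\le C(ns)^m\qquad(z\in\mathbb R^m,\ n\ge1).\tag{C.1}$$

Take $\phi$ from Lemma B.3 and independent standard Gaussian vectors $\xi_v\in\mathbb R^m$. Define
$$g(x)=\sum_v\phi(x)_v\,\xi_v,\qquad f'=f+ag.$$
Each $g(x)$ is a standard Gaussian vector, so
$$\mathbb E\,H_{s'}(z-f'(x))=H_s(z-f(x)).\tag{C.2}$$

**Bad events.** For $x\in X$, let $A_x$ be the event that $|g(x)|>T$, or that $|g(x)-g(y)|>T\|\phi(x)-\phi(y)\|_2$ for some $y\in B(x,2^j)$. Gaussian tails give
$$\mathbb P(A_x)\le C2^{mj}e^{-T^2/4}\le e^{-cj^{4/3}}.$$

For $z\in\mathbb Z^m$, put $I_z=\{x:|f(x)-z|\le3js\}$, and write $Y_x=H_{s'}(z-f'(x))$ for $x\in I_z$. Let $B_z$ be the event
$$\sum_{x\in I_z}Y_x>\theta+j^{-2}.$$
Only finitely many sets $I_z$ are nonempty.

To bound $\mathbb P(B_z)$ we use Janson's colouring argument [12]. Colour $X$ greedily with $\chi=b(2^{j+1})$ colours, so that points of the same colour are more than $2^{j+1}$ apart. Within a colour class, the $Y_x$ are independent. They lie in $[0,h]$, where $h=H_{s'}(0)$. By (4.1),
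$$\chi h\le C(2^jj^{-9})^m(2^jj^{-3})^{-m}\le Cj^{-6}.$$

Put $\tau=j^{-2}/4$ and $\zeta=\tau/(\chi h)$. We apply Hölder's inequality across the colour classes, then the bound $e^y\le1+(1+\tau)y$ on $[0,\tau]$, and finally (C.2). This gives
$$\mathbb E\,e^{\zeta\sum_xY_x}\le\prod_{x\in I_z}\big(\mathbb E\,e^{\zeta\chi Y_x}\big)^{1/\chi}\le e^{\zeta(1+\tau)\theta}.$$
Therefore
$$\mathbb P(B_z)\le e^{-\zeta(j^{-2}-\tau\theta)}\le\exp\Big(-\frac{j^{-4}}{8\chi h}\Big)\le e^{-cj^2}.$$

**Dependence.** By (4.1) and (C.1), each event involves at most $e^{Cj}$ of the variables $\xi_v$. Each $\xi_v$ affects at most $2^{mj}$ values $g(x)$. Each such value enters at most $2^{mj}$ events $A_y$ and at most $C(js)^m$ events $B_z$. So the dependency degree is at most $e^{Cj}$. For $j>j_0(m)$, the local lemma gives a realization with no bad event, which we now fix.

**The Lipschitz bound.** If $d(x,y)\le2^j$, then
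$$a|g(x)-g(y)|\le sT\cdot12mj2^{-j}d(x,y)=12mj^{-4/3}d(x,y).$$
Otherwise $a|g(x)-g(y)|\le2sT\le2j^{-7/3}d(x,y)$.

**The density bound.** Let $w\in\mathbb R^m$, and let $z$ be a nearest point of $\mathbb Z^m$. We have $|\nabla H_{s'}|\le Cs^{-m-1}$ and $\#I_z\le C(js)^m$. Hence
$$\sum_{x\in I_z}H_{s'}(w-f'(x))\le\theta+j^{-2}+Cj^m/s\le\theta+2j^{-2}.$$
For $x\notin I_z$,
$$|f'(x)-w|\ge|f(x)-z|-Ts-\sqrt m\ge\tfrac12|f(x)-z|.$$
By (C.1), these points contribute at most $C\sum_{n\ge3j}(n+1)^me^{-n^2/8}\le j^{-2}$. Thus $\mathcal D_{s'}(f')\le\theta+3j^{-2}$. ∎

### C.2 Proof of Proposition 4.2

Put $t=r^{1+\varepsilon/2}$ and $R=r^{1+\varepsilon}$, with $r$ large enough that $R\ge8r$. Give each point $v$ an independent exponential variable $T_v$ of mean $t$. The *score* of $v\in B(x,R)$ at $x$ is $T_v-d(x,v)$. Call $x$ *good* if $T_v\le R/2$ for all $v\in B(x,R)$ and the winning score at $x$ exceeds all other scores by more than $4r$.

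By memorylessness, the probability that $v$ wins by more than $4r$ is at least $e^{-4r/t}$ times the probability that it wins. Summing over $v$ gives, for large $r$,
$$\mathbb P(x\text{ is not good})\le4r/t+KR^\rho e^{-R/2t}\le5r^{-\varepsilon/2}.$$

The winner at a good point has a nonnegative score, so it lies within $R/2$ of that point. Suppose two good points $x,y$ with $d(x,y)\le4r$ have different winners. Both winners compete at both points. Adding the two score gaps gives $8r<2d(x,y)$, a contradiction.

Run $M>2\rho(1+\varepsilon)/\varepsilon$ independent rounds. A point is good in no round with probability at most $(5r^{-\varepsilon/2})^M$. The dependency degree of these events is at most $K(2R)^\rho$. For large $r$, the local lemma makes every point good in some round.

Group the points by their first good round and their winner in that round. Each part has diameter at most $R$, and parts from the same round are more than $4r$ apart. ∎

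### C.3 Proof of Proposition 4.3

**(a)** The sleeve is a union of $k$-dimensional faces of the grid of side $h/2$. Let $P'$ be one of its $i$-dimensional faces, and let $\bar P$ be its projection to $Y$. Let $P$ be the smallest face of $a\mathbb Z^D$ containing $\bar P$.

We have $\dim P\ge i$. This is clear if $P'$ is horizontal. If $P'$ extends in the new direction, then $\bar P$ has dimension $i-1$ and a fixed coordinate in $h(\mathbb Z+\frac12)$, and this coordinate is free in $P$.

Every tile of $Y'$ containing $P'$ lies in a prism $Q\times[0,Sh]$, where $Q\supset P$ is a tile of $Y$. Each prism has dimension $q$, so it contains at most $3^q$ such tiles. If $\dim P>i$, tameness of $Y$ gives the required bound.

Suppose $\dim P=i$. We show that each prism contains only one tile through $P'$.

- If $P'$ is horizontal, all fixed coordinates of $\bar P$ are multiples of $a$. So the tile must be horizontal.
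- Otherwise the tile is vertical. It keeps fixed the unique fixed coordinate of $\bar P$ that lies in $h(\mathbb Z+\frac12)$.

In both cases, the tile is obtained by extending $P'$ into $Q$ along the directions that are free in $Q$ but fixed in $P$. This determines it uniquely, and tameness follows.

**(b)** Subdivide $Z$ into cubes of side $h/2$. Each has exactly one vertex $p\in h\mathbb Z^D$. Grouping the cubes by this vertex gives $Z=\sum_pZ_p$. By tameness, each $Z_p$ has at most $C(q)$ cubes.

A facet of a cube of $Z_p$ either lies in $Y^\circ$ or contains $p$. In the second case, every cube of $Z$ containing that facet belongs to $Z_p$. The facet then cancels in $\partial Z_p$, because $Z$ is a cycle. Hence $\partial Z_p\subset Y^\circ$.

It follows that, for $0\le l<S$, the chain $\partial\big(Z_p\times[lh,(l+1)h]\big)$ is a cycle of $Y'$ with at most $C_1$ tiles. The sum of these cycles over $p$ is $Z\times\{lh\}+Z\times\{(l+1)h\}$. Split each cycle into its connected components and telescope in $l$.

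**(c)** An interval of length less than $a$ contains at most one multiple of $a$. So all vertices and edges of $a\mathbb Z$ that meet the interval share a vertex. Applying this in each coordinate shows that all tiles meeting the cube share a vertex. Tameness bounds their number. ∎
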